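# Complete Identification Methods for the Causal Hierarchy under Arbitrary Independence Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The known complete methods for identifying causal effects and counterfactuals assume that a graph of hidden common causes describes the dependence among the disturbances. We remove this assumption. The disturbances may be constrained by any list of marginal or conditional independence statements, or may range over any class of distributions closed under independent products. For every such class we characterize the causal effects, and the conditional and nested counterfactuals, that can be computed from a given collection of observational and experimental studies. The answer depends only on the marginal independences that the class implies. The same characterization holds when the disturbances are Gaussian with a known covariance matrix. Our algorithm runs in polynomial time for lists of marginal independences, while for lists of conditional independences we show that identifiability is undecidable. We also determine exactly when a graph with bidirected arcs gives the right answers.

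**Keywords:** causality, identification, counterfactuals, marginal independence

## 1. Introduction

Every causal conclusion drawn from data rests on beliefs about things that were not measured. Suppose patients choose whether to take a drug, and we record two side effects. Three background factors are at work: the inclination to take the drug, and the susceptibility to each side effect. An analyst may believe that any two of these are unrelated without believing that all three are jointly independent. Another may believe that two are independent given the third. A third may claim to know their joint distribution. What can each of them infer about the drug?

The standard theory answers such questions when the beliefs take the form of a causal diagram. Building on Tian (2002), Shpitser and Pearl (2008) gave complete algorithms for computing effects from observations and counterfactuals from experiments. Completeness for effects was proved independently by Huang and Valtorta (2006), and Shpitser (2023) corrected the statement of the graphical criterion. Later work allowed arbitrary collections of experiments, for effects (Lee et al., 2019; Kivva et al., 2022), conditional effects (Kivva et al., 2023) and nested counterfactuals (Correa et al., 2021). In all these results the disturbances are assembled from independent hidden causes. None of our three analysts holds beliefs of that form.

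Shpitser and Pearl (2008, footnote 1) remark that their results extend to other disturbance distributions representable by bidirected arcs, and leave the exact conditions open. Zhao (2025) studies models whose disturbances obey the independences of a bidirected graph. Other extensions restrict the mechanisms, through additive errors (Peña and Bendtsen, 2017) or context-specific independence (Tikka et al., 2019; Mokhtarian et al., 2022). We know of no complete method for general independence assumptions on the disturbances.

We give such a method for the whole hierarchy (Theorems 9 and 14). It improves on the earlier theorems in two ways. It identifies queries that no valid diagram identifies. It also proves non-identifiability within much smaller classes of models, where the usual parity counterexamples need not exist. Conditional independences among the disturbances contribute nothing beyond the marginal independences they imply, and exact knowledge of a Gaussian covariance matrix contributes nothing beyond its zeros. Our argument does not use the earlier completeness proofs, including the proof for conditional counterfactuals questioned by Kivva et al. (2023, Appendix B.2).

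Several of our tools are borrowed. The recursion for computing effects is Tian's. The counterfactual graph adapts constructions of Shpitser and Pearl (2008) and Correa et al. (2021), and response functions come from Balke and Pearl (1994). The combinatorics of marginal independence is due to Geiger et al. (1991) and Matúš (1994), and Geiger and Pearl (1993) used products to combine witnesses of dependence. Our coordinates are modelled on those of Drton and Richardson (2008) and Evans and Richardson (2019). Evans (2018) showed that hidden variable models have full dimension in such coordinates. Our main technical steps are a full-dimension theorem for every product-closed class and every Gaussian law, and a factorization of counterfactual probabilities into irreducible polynomials.

Section 2 defines the models. Section 3 treats effects, Section 4 treats counterfactuals, and Section 5 concludes. The longer proofs are in the appendix.

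## 2. Notation and Definitions

Let $G$ be a directed acyclic graph on the observable variables $\mathbf V=\{V_1,\dots,V_n\}$, listed in topological order. It has no bidirected arcs. Assumptions about confounding are expressed by a nonempty class $\mathcal P$ of laws for a vector of *disturbances* $U=(U_V)_{V\in\mathbf V}$, whose coordinates lie in standard Borel spaces. For $A\subseteq\mathbf V$ we write $U_A=(U_V)_{V\in A}$.

**Definition 1 (model)** *A model over $(G,\mathcal P)$ consists of a finite domain for each variable, a law in $\mathcal P$, and measurable equations $V=f_V(Pa(V),U_V,\varepsilon_V)$. The private noises $\varepsilon_V$ are uniform on $[0,1]$, and are independent of each other and of $U$.*

The *response function* of $V$ is the random map $R_V=f_V(\cdot,U_V,\varepsilon_V)$ from values of its parents to values of $V$. The joint law of the response functions determines all interventional and counterfactual probabilities.

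The available studies are given by a family $\mathcal Z$ of subsets of $\mathbf V$. The *data* are the distributions $P_z$ of $\mathbf V\setminus Z$ under $do(z)$, for all $Z\in\mathcal Z$ and all values $z$. Thus $\mathcal Z=\{\emptyset\}$ is an observational study, and the family of all subsets gives all experiments.

**Definition 2 (identifiability)** *A query $P(\gamma\mid\delta)$ is identifiable if it has the same value in any two models over $(G,\mathcal P)$ that have the same domains, the same strictly positive data, and $P(\delta)>0$.*

Unless stated otherwise, the domains are not prescribed. They may be any finite sets containing the values named in the query.

**Definition 3 (regular class)** *The class $\mathcal P$ is product-closed if, whenever $U$ and $U'$ are independent with laws in $\mathcal P$, the law of $((U_V,U'_V))_{V\in\mathbf V}$ is in $\mathcal P$, up to renaming the values of each coordinate. It is regular if it is product-closed or consists of a single Gaussian law on $\mathbb R^n$.*

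A statement $U_A\perp U_B\mid U_C$ that holds for two independent vectors also holds for their pairing. Hence every list of such statements defines a product-closed class. The semi-Markovian class of a bidirected graph is also product-closed. In that class each arc carries an independent variable, and $U_V$ collects the variables on the arcs at $V$. The same is true when hidden causes have more than two children.

Without bidirected paths, we must define c-components directly.

**Definition 4 (connected set)** *A nonempty set $S\subseteq\mathbf V$ splits if it has a partition into nonempty sets $A,B$ such that $U_A\perp U_B$ under every law in $\mathcal P$. Otherwise $S$ is connected. The maximal connected subsets of $S$ are its c-components, and $\mathcal C(S)$ denotes their collection.*

**Lemma 5** *The c-components partition $S$, and their disturbances are mutually independent under every law in $\mathcal P$. The union of two overlapping connected sets is connected.*

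**Proof** Split $S$ if possible, and repeat within the parts. The final parts are connected and mutually independent. A connected subset of $S$ is never cut, because independence passes to subsets. So the final parts are the c-components. Two overlapping connected sets lie in the same c-component of their union, which is therefore the whole union. ∎

For a semi-Markovian class these are the usual c-components. For a Gaussian law, the connected sets are those connected in the graph of nonzero covariances. For a list of marginal independences, c-components can be found by the method of Geiger et al. (1991).

**Lemma 6** *Let $\mathcal P$ consist of all laws satisfying a list of statements $U_A\perp U_B$ with $A\cap B=\emptyset$. Then $\mathcal C(S)$ is computable in polynomial time.*

**Proof** Start with the single part $S$. While some part $T$ and some listed statement are such that $T\subseteq A\cup B$ and $T$ meets both $A$ and $B$, replace $T$ by $T\cap A$ and $T\cap B$. Each step is a split, so it remains to show that a final part $T$ with $|T|\ge2$ is connected. Let $U_T$ be uniform on the bit strings of even parity, and let the other disturbances be constant. This law violates $U_A\perp U_B$ exactly when $T\subseteq A\cup B$ and $T$ meets both sets. It therefore belongs to $\mathcal P$ and rules out every split of $T$. ∎

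## 3. Identification of Causal Effects

We return to the drug example, with graph $Y_1\leftarrow X\to Y_2$ and pairwise independent disturbances. Each side effect is unconfounded with the treatment, and the two are independent under intervention. Hence

$$P_x(y_1,y_2)=P(y_1\mid x)\,P(y_2\mid x).$$

This can differ from $P(y_1,y_2\mid x)$, as it does when the three variables copy three bits of even parity. No valid diagram identifies the effect. A diagram that omits two of the three bidirected arcs asserts that one disturbance is independent of the other two jointly, which we have not assumed. A diagram that omits at most one arc has both an arrow and an arc between $X$ and some $Y_i$.

To handle the general case, define for $S\subseteq\mathbf V$ and a full assignment $\mathbf v$

$$Q[S](\mathbf v)=P\big(R_V(\mathbf v_{Pa(V)})=\mathbf v_V\text{ for all }V\in S\big).$$

This is the distribution of $S$ when all other variables are fixed. The data are the functions $Q[\mathbf V\setminus Z]$ for $Z\in\mathcal Z$. By Lemma 5,

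$$Q[S]=\prod_{C\in\mathcal C(S)}Q[C].\tag{1}$$

If $W\in S$ has no child in $S$, then

$$Q[S\setminus\{W\}]=\sum_w Q[S].\tag{2}$$

Put $S_i=S\cap\{V_1,\dots,V_i\}$. Repeated use of (2) computes every $Q[S_i]$ from $Q[S]$. For $C\in\mathcal C(S)$ we have $Q[S_i]=Q[S_i\cap C]\,Q[S_i\setminus C]$. So if $Q[S]>0$, then

$$Q[C]=\prod_{V_i\in C}\frac{Q[S_i]}{Q[S_{i-1}]}.\tag{3}$$

Finally, for disjoint sets $X,Y$, let $Y^*$ consist of $Y$ and its ancestors in $G\setminus X$. Then

$$P_x(y)=\sum_{y^*\setminus y}\ \prod_{C\in\mathcal C(Y^*)}Q[C].\tag{4}$$

The following structure obstructs the computation of a factor in (4).

**Definition 7 (hedge)** *Let $C$ be connected and disjoint from $Z$. A hedge for $C$ outside $Z$ is a connected set $H$ such that $C\subsetneq H\subseteq\mathbf V\setminus Z$ and every variable of $H\setminus C$ has a child in $H$. A connected set $C$ is accessible if, for some $Z\in\mathcal Z$ disjoint from $C$, it has no hedge outside $Z$.*

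> function **FACTOR**$(C,Z)$
> INPUT: a connected set $C$, and $Z\in\mathcal Z$ disjoint from $C$.
> OUTPUT: an expression for $Q[C]$, or **FAIL**.
>
> 1. Let $S=\mathbf V\setminus Z$, and read $Q[S]$ from the data.
> 2. Replace $S$ by its c-component containing $C$, updating $Q[S]$ by (3).
> 3. If $S=C$, return $Q[S]$.
> 4. If some $W\in S\setminus C$ has no child in $S$, remove it by (2) and go to line 2.
> 5. Return **FAIL**.

*Figure 1: Tian's recursion, with the c-components of Definition 4.*

**Lemma 8** ***FACTOR** returns $Q[C]$ if $C$ has no hedge outside $Z$, and fails otherwise.*

**Proof** The set $S$ always contains $C$ and shrinks on each pass. The divisions are legitimate because $Q[S]\ge Q[\mathbf V\setminus Z]>0$. If line 5 is reached, then $S$ is a hedge. Conversely, lines 2 and 4 never remove a variable of a hedge, so if one exists then line 3 never returns. ∎

**Theorem 9 (hedge criterion)** *Let $\mathcal P$ be regular. Then $P_x(y)$ is identifiable if and only if every c-component of $Y^*$ is accessible. This remains true for any prescribed domains with at least two values each.*

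**Proof outline** Sufficiency follows from (4) and Lemma 8. For necessity, the appendix constructs coordinates for the law of the response functions. Regularity implies that these coordinates can be varied freely in an open set. The data involve only coordinates attached to accessible sets, whereas (4) involves a coordinate attached to each c-component of $Y^*$. ∎

In the drug example, the connected sets are the singletons and $\{X,Y_1,Y_2\}$. To compute $Q[\{Y_1\}]$, the algorithm sums out $Y_2$, splits $\{X,Y_1\}$ and returns $P(y_1\mid x)$. In the graph $X_1\to Y\leftarrow X_2$, pairwise independence leaves the whole vertex set as a hedge for $\{Y\}$. So $P_{x_1,x_2}(y)$ is not identifiable from observations, although no two variables are confounded.

For an example with conditional independence, suppose that the disturbances form a Bayesian network with a given graph. Sets of disturbances without a common ancestor are independent, while two disturbances with a common ancestor can both copy it. The connected sets are thus those of the bidirected graph that joins such pairs. By Theorem 9, the classical algorithm on this graph is complete, even though the graph can discard conditional independences of the network.

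The next result says when a bidirected graph can replace $\mathcal P$ in this way. We say that $\mathcal P$ satisfies *composition* if, for disjoint $A,B,B'$, whenever $U_A\perp U_B$ and $U_A\perp U_{B'}$ hold throughout $\mathcal P$, so does $U_A\perp U_{B\cup B'}$.

**Corollary 10** *Two regular classes identify the same effects from observations, for every $G$, if and only if they have the same connected sets. A regular class is equivalent in this sense to a semi-Markovian class if and only if it satisfies composition.*

Graphs cover few of the possibilities. Choose any collection of $k$-element sets, where $k\ge2$, and assume mutual independence within each. By the procedure of Lemma 6, a $k$-element set is connected exactly when it was not chosen. For $n\ge4$ there are therefore at least $2^{\binom n{\lfloor n/2\rfloor}}$ inequivalent classes, compared with $2^{\binom n2}$ bidirected graphs.

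Theorem 9 covers every list of conditional independences, but for such lists the c-components cannot always be computed.

**Corollary 11** *It is undecidable whether $P_x(y)$ is identifiable from observations, given $G$ and a finite list of conditional independence statements on finitely valued disturbances.*

We close the section by showing that regularity cannot simply be dropped. Let $G$ have variables $X,Y_1,Y_2$ and the single arrow $X\to Y_1$. Let $\mathcal P$ contain only the law

$$P(u_X,u_1,u_2)=\tfrac18\big(1+\tfrac13u_Xu_2+\tfrac13u_1u_2\big)\quad\text{on }\{-1,1\}^3.$$

The whole vertex set is a hedge for the connected set $\{Y_1,Y_2\}$. However, $U_X\perp U_1$, and the joint cumulant of the three signs is zero. Every function of a sign is affine, so the indicators of $X=x$, $R_{Y_1}(x)=y_1$ and $Y_2=y_2$ also have zero joint cumulant. Expanding this identity identifies the effect:

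$$P_x(y_1,y_2)=P(y_1,y_2\mid x)-P(y_1\mid x)\big(P(y_2\mid x)-P(y_2)\big).$$

## 4. Identification of Counterfactuals

A counterfactual query may consult the same mechanism with several different inputs, so we use a notation that displays them. An *expression* for $V$ is either a value of $V$ or has the form $V[e_1,\dots,e_k]$, where $e_j$ is an expression for the $j$th parent of $V$. The latter denotes $R_V(e_1,\dots,e_k)$.

The variable $Y_x$ is obtained by expanding $Y$ through its ancestors and writing the values $x$ at $X$. Nested counterfactuals are also expressions. For instance, the outcome used to define a natural direct effect is $Y[x,M[x']]$. Below, $\gamma$ and $\delta$ are conjunctions of events $e=v$, and $\delta$ may be empty.

The *counterfactual graph* of $\gamma$ merges expressions that must agree when $\gamma$ occurs. An event that equates two values is dropped if true, and makes $\gamma$ *inconsistent* if false. We then label the remaining subexpressions, visiting the variables in topological order.

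- A value is its own label.
- The subexpression $V[e_1,\dots,e_k]$ has the *node* $V[l_1,\dots,l_k]$, where $l_j$ is the label of $e_j$. It takes the label of this node.
- If $\gamma$ equates expressions having this node to two different values, then $\gamma$ is inconsistent. If it equates them to exactly one value, that value labels the node. Otherwise the label is a formal *symbol*, named after the node.

Every symbol occurs as an argument of a later node, because its subexpression is part of a larger expression.

Given the response functions, we *evaluate* the graph by visiting the nodes in order and giving each symbol the value returned at its node. The graph *holds* if every node labelled by a value returns that value. If the events on variables before $V$ occur, then every earlier subexpression equals its evaluated label. Induction along the order therefore shows that an inconsistent $\gamma$ never occurs, and that a consistent $\gamma$ occurs exactly when its graph holds.

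**Definition 12 (blocks)** *Let $S$ be the set of variables that have a node in a counterfactual graph. For $C\in\mathcal C(S)$, the piece on $C$ consists of the labelled nodes of variables in $C$. A piece has a conflict if some variable receives two different labels in it, counting both node labels and arguments. Join two pieces if a symbol labels a node of one and is an argument in the other. A block is the union of the pieces in a connected component of this relation. It is bad if one of its pieces has a conflict or lies on an inaccessible set.*

Let $E_b$ be the event that the block $b$ holds. Different blocks share no symbols and depend on independent disturbances, so

$$P(\gamma)=\prod_bP(E_b).\tag{5}$$

A piece without a conflict has one node for each of its variables and describes a single world. Hence, if $b$ is not bad,

$$P(E_b)=\sum_{\text{values of the symbols of }b}\ \ \prod_{\text{pieces of }b}Q[C],\tag{6}$$

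where each $Q[C]$ is evaluated at the labels of its piece. These identities lead to the algorithm in Figure 2.

> function **BLOCK-ID**$(\gamma,\delta)$
> INPUT: conjunctions $\gamma,\delta$ of counterfactual events.
> OUTPUT: an expression for $P(\gamma\mid\delta)$, **FAIL**, or **UNDEFINED**.
>
> 1. If $\delta$ is inconsistent, return **UNDEFINED**.
> 2. If $\gamma\wedge\delta$ is inconsistent, return 0.
> 3. Let $\mathcal B$ and $\mathcal B'$ be the sets of blocks of $\gamma\wedge\delta$ and of $\delta$. Delete from both sets every block that they share.
> 4. If a remaining block is bad, return **FAIL**.
> 5. Return $\prod_{b\in\mathcal B}P(E_b)\big/\prod_{b\in\mathcal B'}P(E_b)$, computed by (6) and **FACTOR**.

*Figure 2: Identification of counterfactual queries.*

Lines 1 and 2 deal with impossible events. Line 3 cancels blocks that have the same nodes and labels in the numerator and the denominator. This is how a conditional query can be identifiable when its joint probability is not. Lines 4 and 5 require everything else to be computed from the data.

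**Theorem 13 (soundness)** *For every class $\mathcal P$, any expression returned by **BLOCK-ID** equals $P(\gamma\mid\delta)$ in every model with positive data and $P(\delta)>0$.*

**Proof** Apply (5) to $\gamma\wedge\delta$ and to $\delta$. The cancelled factors are nonzero because $P(\delta)>0$. The remaining factors are computed correctly by (6) and Lemma 8. ∎

Our main result is the converse.

**Theorem 14 (completeness)** *Let $\mathcal P$ be regular, let $\mathcal Z$ be arbitrary, and let $\gamma\wedge\delta$ be consistent. The following are equivalent.*

1. *$P(\gamma\mid\delta)$ is identifiable.*
2. *The counterfactual graphs of $\gamma\wedge\delta$ and $\delta$ have the same bad blocks.*
3. ***BLOCK-ID** does not fail.*

*When the algorithm fails, non-identifiability is witnessed by two models with the same disturbance law, in which every joint value of the response functions has positive probability.*

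**Proof outline** In the coordinates used for Theorem 9, the probability of a block is an irreducible polynomial, and different blocks give non-proportional polynomials. Line 3 therefore performs every possible cancellation. A surviving bad block makes the ratio depend on a coordinate that the data leave free. The appendix gives the full argument. ∎

The graphs have no more nodes than the query has distinct subexpressions. So, given a routine for c-components, the algorithm takes time polynomial in $n$, $|\mathcal Z|$ and the size of the query, provided that repeated subformulas of the output are shared. Lemma 6 supplies the routine for lists of marginal independences. When all experiments are available, every connected set $C$ is accessible through $Z=\mathbf V\setminus C$, and only conflicts matter. Conditional effects are the case in which all events refer to one intervention.

We illustrate with the drug example, taking $x\ne x'$. The conjunction $Y_1[x]=y_1\wedge X=x'$ has two pieces, neither with a conflict. The effect of $x$ on $Y_1$ among patients who chose $x'$ is therefore $P(y_1\mid x)$, and likewise for $Y_2$. Adding the event $Y_2[x]=y_2$ produces a single piece, in which $X$ has both labels $x$ and $x'$. The joint effect among these patients is not identifiable, even from all experiments.

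## 5. Conclusions

Complete identification across the causal hierarchy does not require a graph of hidden causes. For every product-closed class of disturbance laws, and for every known Gaussian law, the connected sets determine which queries are identifiable. Hedges and conflicts, defined through these sets, are the only obstructions. A bidirected graph captures the answer exactly when composition holds.

The results assume positive data and unrestricted mechanisms, and the counterfactual criterion leaves the domain sizes unspecified. For classes that are not regular the algorithm remains sound, but the last example of Section 3 shows that it can be incomplete. We do not characterize identification for those classes.

## Appendix A.

We first show that a regular class imposes no polynomial constraint on the moments of connected sets. We use the joint cumulant

$$\kappa(X_V:V\in T)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\prod_{V\in B}X_V,$$

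where $\pi$ ranges over the partitions of $T$. It is multilinear, and it vanishes if its arguments fall into two nonempty independent groups. Moments are recovered by

$$E\prod_{V\in T}X_V=\sum_\pi\prod_{B\in\pi}\kappa(X_V:V\in B).\tag{7}$$

**Lemma 15** *Let $\mathcal P$ be product-closed and let $S$ be connected. There are a law in $\mathcal P$ and bounded functions $s_V$ such that $\kappa(s_V(U_V):V\in S)\ne0$.*

**Proof** Call a set *active* if it has this property. Singletons are active. We claim that the union of two overlapping active sets $A,B$ is active.

Let $a_V$ and $b_V$ be witnessing functions for $A$ and $B$, with cumulants $\kappa_A,\kappa_B\ne0$. Take the product of $N$ independent copies of each of the two witnessing laws. For $V\in A$, let $F_V$ be the sum of $a_V$ over the $N$ copies of the first law, and put $F_V=1$ for $V\notin A$. Define $F'_V$ in the same way from $B$ and the second law. With $s_V=F_VF'_V$, we have for $T\subseteq A\cup B$

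$$E\prod_{V\in T}s_V=E\prod_{V\in T\cap A}F_V\cdot E\prod_{V\in T\cap B}F'_V.$$

On subsets of $A$, the cumulants of $F$ are $N$ times those of $a$. So if $T\cap A\ne\emptyset$, then by (7) the first factor is a polynomial in $N$ with no constant term and with linear coefficient $\kappa(a_V:V\in T\cap A)$. The second factor behaves likewise.

Now expand $\kappa(s_V:V\in A\cup B)$. A partition contributes a multiple of $N^{i+j}$, where $i$ of its parts meet $A$ and $j$ meet $B$. Since $A$ and $B$ overlap, $i+j=2$ only for the partition with one part. The coefficient of $N^2$ is therefore $\kappa_A\kappa_B\ne0$. The cumulant is nonzero for some $N$, which proves the claim.

Let $A$ be a maximal active subset of $S$, and suppose $A\ne S$. By the claim, no active subset of $S$ meets both $A$ and $S\setminus A$. By (7), every product moment on $S$ then factors over these two sets, under every law in $\mathcal P$. Thus $S$ splits, a contradiction. ∎

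Fix $m\ge1$. Given functions $g_{V,1},\dots,g_{V,m}$ of each $U_V$, define the *connected moments*

$$M_{S,j}(g)=E\prod_{V\in S}g_{V,j_V}(U_V),\qquad S\text{ connected},\quad j\in\{1,\dots,m\}^S.$$

**Lemma 16** *Let $\mathcal P$ be regular. There are a law in $\mathcal P$ and finite-dimensional spaces $L_V$ of bounded functions, containing the constants, such that the $M_{S,j}$ are algebraically independent polynomials on $\prod_VL_V^m$.*

**Proof** Suppose first that $\mathcal P$ is product-closed. For every pair $(S,j)$, take an independent copy of a witness for $S$ from Lemma 15, and multiply one of its functions by a parameter $\lambda_{S,j}$. Call the resulting functions $s_V^{S,j}$. Let $g_{V,i}$ be the sum of the $s_V^{S,j}$ over all pairs with $V\in S$ and $j_V=i$. For connected $T$, multilinearity and independence give

$$\kappa(g_{V,j_V}:V\in T)=c_T\lambda_{T,j}+\sum_{S\supsetneq T,\ j'|_T=j}\kappa(s_V^{S,j'}:V\in T),\qquad c_T\ne0.$$

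Choosing the parameters in order of decreasing $|T|$, we can give these cumulants arbitrary values. Cumulants of sets that split are zero. So by (7), each connected moment is the corresponding cumulant plus a polynomial in cumulants of smaller connected sets. The connected moments can therefore also be given arbitrary values. It suffices to let $L_V$ be spanned by the constants and the witnessing functions at $V$.

Now let $\mathcal P$ consist of a Gaussian law with covariance $\Sigma$, which we may take to be centered. Join distinct $V,W$ by an arc when $\Sigma_{VW}\neq0$.

For a choice of spaces $L=(L_V)$, the polynomial relations among the connected moments form a prime ideal $I(L)$, which shrinks as $L$ grows. Chains of prime ideals in a polynomial ring have bounded length, so some $I(L)$ is minimal. For any other $L'$ we then have $I(L)=I(L+L')\subseteq I(L')$. Hence any $F\in I(L)$ vanishes on the connected moments of all bounded functions. We must show that $F=0$.

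By truncation and dominated convergence, $F$ also vanishes on the moments of the finite sums

$$g_{V,i}(u)=\sum_\alpha c_{V,i,\alpha}\exp\big(a_{V,\alpha}u-a_{V,\alpha}^2\Sigma_{VV}/2\big).$$

For these functions,

$$M_{S,j}=\sum_{(\alpha_V)_{V\in S}}\ \prod_{V\in S}c_{V,j_V,\alpha_V}\prod_{\text{arcs }VW\text{ in }S}K_{VW}(\alpha_V,\alpha_W),\tag{8}$$

where $K_{VW}(\alpha,\beta)=\exp(\Sigma_{VW}a_{V,\alpha}a_{W,\beta})$.

As functions of $a$, the entries of the $K_{VW}$ are algebraically independent. Indeed, distinct monomials in them are exponentials of distinct quadratic forms. On a suitable line through the origin, finitely many such exponentials become functions $e^{ct^2}$ with distinct $c$, and these are linearly independent. It follows that $F$ vanishes on (8) for arbitrary matrices $K_{VW}$.

Consider the class $\mathcal P'$ in which each arc $VW$ carries an independent uniform variable on a finite set, of any size $d_{VW}$, and $U'_V$ collects the variables at $V$. This class is product-closed and has the same connected sets as $\mathcal P$. The moments of arbitrary functions $g'_{V,i}(U'_V)$ have the form (8). To see this, let $\alpha$ range over the values of $U'_V$ and put $c_{V,i,\alpha}=g'_{V,i}(\alpha)P(U'_V=\alpha)$. Let $K_{VW}(\alpha,\beta)$ be $d_{VW}$ if $\alpha$ and $\beta$ agree on the arc $VW$, and zero otherwise. Thus $F$ vanishes on all connected moments of $\mathcal P'$, and $F=0$ by the first case. ∎

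Next we choose coordinates adapted to the data. Fix finite domains, and distinguish two values $\bot,\bot'$ in each.

A *cell* is a pair $V[p]$, where $p$ is a value of $Pa(V)$. A *configuration* assigns a value to every cell, and so is a joint value of the response functions. A *term* assigns values to some cells, and we regard it as an event. Its *pieces* are its restrictions to the c-components of the set of variables whose cells it assigns. By Lemma 5, its probability is the product of the probabilities of its pieces. We write $t_{S,\mathbf v}$ for the term in the definition of $Q[S](\mathbf v)$.

Let $t$ be a term on a connected set of variables. The *reference value* of $W$ in $t$ is $\bot'$ if some cell of $t$ has $\bot$ as its $W$-argument, and is $\bot$ otherwise. It depends only on the cells of $t$. We call $t$ *basic* if no cell is assigned the reference value of its variable. A term is *reduced* if all its pieces are basic, and the empty term counts as reduced.

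**Lemma 17** *The indicators of reduced terms form a basis for the functions on configurations. The expansion of a term uses only reduced terms on subsets of its cells.*

**Proof** If a term is not reduced, some cell $V[p]$ is assigned its reference value $\rho$ in its piece. Substitute

$$1\{R_V(p)=\rho\}=1-\sum_{a\ne\rho}1\{R_V(p)=a\}.$$

Each resulting term either loses that cell, or has the same cells and one fewer reference value. The rewriting therefore terminates, and the reduced terms span.

If cell $\sigma$ has $d_\sigma$ possible values, there are $\prod_{\sigma\in T}(d_\sigma-1)$ reduced terms on a set $T$ of cells. Summing over $T$ gives $\prod_\sigma d_\sigma$, the number of configurations. ∎

Introduce an indeterminate $q_t$ for every basic term $t$. Given an event $E$, expand its indicator and replace each reduced term by the product of the indeterminates of its pieces. Call the resulting polynomial $N_E$. Substituting $P(t)$ for each $q_t$ gives $P(E)$ in every model. Substituting the indicator of $t$ gives the indicator of $E$.

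**Lemma 18 (full dimension)** *Let $\mathcal P$ be regular. There is a nonempty open set $O$, each point of which is the vector $(P(t))_{t\text{ basic}}$ of some model. These models share one disturbance law and give every configuration positive probability.*

**Proof** Number the possible response functions of $V$ as $1,\dots,m_V$, and apply Lemma 16 with $m=\max_Vm_V$. Consider the nonempty open set of $g$ for which $0<\inf g_{V,i}\le\sup g_{V,i}<1/m$ for all $V,i$. Using the private noises, make the $R_V$ independent given $U$, with

$$P(R_V=i\mid U)=g_{V,i}(U_V)\qquad(i<m_V).$$

All configurations then have positive probability.

For connected $S$ and indices $j_V<m_V$, we have $P(R_S=j)=M_{S,j}(g)$. The number of these moments is

$$d=\sum_{S\text{ connected}}\ \prod_{V\in S}(m_V-1).$$

Algebraically independent real polynomials have a Jacobian of full row rank outside a proper algebraic subset. So the values of these moments fill a nonempty open set $O'\subseteq\mathbb R^d$.

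The moments determine the law of $R$ polynomially, by Lemma 5 and inclusion–exclusion. They therefore determine the probabilities of basic terms continuously. This map is injective, because the probabilities of basic terms also determine the law, by Lemma 17.

A basic term on $S$ is obtained by choosing a nonempty set of cells for each $V\in S$ and then avoiding the reference values. There are $\prod_{V\in S}(m_V-1)$ ways to do so, and hence $d$ basic terms in all. By invariance of domain, a continuous injection from an open subset of $\mathbb R^d$ to $\mathbb R^d$ has open image. We take $O$ to be the image of $O'$. ∎

Call a basic term, and its indeterminate, *visible* if the term is $t_{C,\mathbf v}$ for an accessible set $C$. Call it *hidden* otherwise.

**Lemma 19** *The data are fixed polynomials in the probabilities of visible terms.*

**Proof** We first show that if $C$ is accessible through $Z$, and $W\in C$ has no child in $C$, then every $C'\in\mathcal C(C\setminus\{W\})$ is accessible through $Z$. Suppose $H$ is a hedge for $C'$ outside $Z$. If $H\not\subseteq C$, then $H\cup C$ is connected by Lemma 5 and is a hedge for $C$. If $H\subseteq C$, then $W\notin H$, because $W$ has no child in $C$. In that case $H$ contradicts the maximality of $C'$.

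The c-components of $\mathbf V\setminus Z$ are accessible for $Z\in\mathcal Z$. By (1), it therefore suffices to prove the assertion for $P(t_{C,\mathbf v})$ with $C$ accessible. We use induction on $|C|$, and then on the number of cells assigned reference values.

If the term is basic, it is visible. Otherwise $\mathbf v_W$ is the reference value of some $W\in C$. This value cannot be $\bot'$, since some cell would then have $W$-argument $\bot$, forcing $\mathbf v_W=\bot$. So $\mathbf v_W=\bot$ and no cell has $W$-argument $\bot$. This means that $W$ has no child in $C$. By (2),

$$Q[C](\mathbf v)=Q[C\setminus\{W\}](\mathbf v)-\sum_{a\ne\bot}Q[C](\mathbf v\text{ with }W=a).$$

The first term on the right factors over smaller accessible sets. The others have the same cells as $t_{C,\mathbf v}$ and fewer reference values. ∎

**Lemma 20** *Let $\mathcal P$ be regular. Suppose a query is given on $O$ by a rational function of the $q_t$ that depends on a hidden indeterminate. Then two of the models in Lemma 18 witness its non-identifiability.*

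**Proof** The partial derivative in that indeterminate is a nonzero rational function, so it is defined and nonzero at some point of $O$. A small change of that coordinate alone stays in $O$ and changes the query. By Lemma 19, it does not change the data. ∎

We can now prove the results of Section 3.

**Proof of Theorem 9** Only necessity remains. Fix the domains and an assignment $\mathbf v$ extending $(x,y)$. Choose $\bot\ne\mathbf v_V$ in the domain of each $V$. Then $t_{Y^*,\mathbf v}$ is reduced.

The event $E=\{Y_x=y\}$ is the disjoint union of the terms $t_{Y^*,\mathbf v'}$, where $\mathbf v'$ agrees with $\mathbf v$ outside $Y^*\setminus Y$. Every variable of $Y^*\setminus Y$ has a child in $Y^*$. So different choices of $\mathbf v'$ give different sets of cells, all of the same size. By Lemma 17, the monomial $\prod_{C\in\mathcal C(Y^*)}q_{t_{C,\mathbf v}}$ has coefficient 1 in $N_E$. If some $C$ is inaccessible, its indeterminate is hidden, and Lemma 20 applies. ∎

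**Proof of Corollary 10** Classes with the same connected sets identify the same effects by Theorem 9. Otherwise, take a minimal set $S$ on which they differ. Say that $S$ is connected for the first class and splits for the second. Let $C$ be a c-component of $S$ for the second class. By minimality, $C$ is connected for both.

Let $G$ have all arrows from $S\setminus C$ to $C$ and no others, and consider the effect of $S\setminus C$ on $C$. The hedges for $C$ are the connected sets $H$ with $C\subsetneq H\subseteq S$. The first class has one, and the second has none.

For the second assertion, note that $U_A\perp U_B$ holds throughout a class exactly when no c-component of $A\cup B$ meets both $A$ and $B$. So the connected sets and the valid marginal independences determine each other. In a semi-Markovian class, $U_A\perp U_B$ is valid exactly when no arc joins $A$ to $B$, and composition follows. Conversely, assume composition, and join two variables if their disturbances are dependent under some law in $\mathcal P$. Applying composition on each side shows that $U_A\perp U_B$ is valid exactly when no arc joins $A$ to $B$. ∎

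**Proof of Corollary 11** Li (2023) proved that it is undecidable whether a finite list of conditional independence statements implies a further statement $U_A\perp U_B\mid U_C$ for all finitely valued random variables. Given an instance, add a variable $Y$ and the two statements

$$U_Y\perp U_B\mid U_{A\cup C},\qquad U_Y\perp U_C.$$

If the original implication holds, these give first $U_Y\perp U_B\mid U_C$ and then $U_Y\perp U_{B\cup C}$.

If it fails, take a law satisfying the list and values with $P(u_A\mid u_B,u_C)\ne P(u_A\mid u_C)$. Let $U_Y$ be a bit which, given all other disturbances, equals 1 with probability

$$\tfrac12+\tfrac14\big(1\{U_A=u_A\}-P(u_A\mid U_C)\big).$$

Both added statements hold, but $U_Y\perp U_{B\cup C}$ fails.

Let $G$ have an arrow from each variable of $X=B\cup C$ to $Y$, and no others. By Theorem 9, $P_x(y)$ is identifiable exactly when $\{Y\}$ is a c-component of $X\cup\{Y\}$. We have just shown that this is equivalent to the original implication. ∎

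It remains to treat counterfactuals. Suppose $\gamma\wedge\delta$ is consistent. Give each variable a domain consisting of its values named in the query, its symbols in the two counterfactual graphs, and two further values $\bot,\bot'$. Each block $b$ is now also a term.

Let $\phi$ range over the maps from symbols of $b$ to values of the corresponding variables, and let $\phi b$ be the conjunction obtained by substitution. It is either contradictory or a term with at most as many cells as $b$. Evaluation determines $\phi$ uniquely, so $E_b$ is the disjoint union of the events $\phi b$. We write $N_b$ for $N_{E_b}$.

We will use one observation twice.

$(*)$ Suppose a configuration assigns $\bot$ to every cell that has an argument $\bot$. If a node of $b$ returns $\bot$ during evaluation, then $b$ does not hold.

Indeed, every symbol is an argument of a later node in its block. So $\bot$ is passed on until it is returned by a node labelled with a value named in the query.

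**Lemma 21** *Let $b,b'$ be blocks of either counterfactual graph.*

*(a) The product of the indeterminates of the pieces of $b$ occurs in $N_b$.*

*(b) $N_b$ is irreducible.*

*(c) If $N_b$ and $N_{b'}$ are proportional, then $b=b'$.*

**Proof** (a) The term $b$ contains no $\bot$, so it is reduced. By Lemma 17, it can occur in the expansion of $\phi b$ only if $\phi b$ has exactly the cells of $b$. Every symbol $s$ is an argument in $b$, so in that case $\phi(s)$ is also an argument in $b$, and $\phi(s)\ne\bot$. Thus $\phi b$ is itself reduced, and it contributes 0 or 1 to the coefficient of $b$. The identity substitution contributes 1.

(b) Suppose $N_b=FF'$ with both factors nonconstant. For a variable $V$, give $q_t$ degree 1 if $t$ assigns a cell of $V$, and degree 0 otherwise. Then $N_b$ has degree at most 1. Degrees add under multiplication, so the sets $A,A'$ of variables whose cells occur in $F,F'$ are disjoint. They are nonempty sets of variables of $b$. By (a), every piece of $b$ lies in one of them. Since $b$ is a block, some node $\sigma$ on one side has a symbol $s$ that is an argument of a node $\tau$ on the other side.

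Substituting indicators for the indeterminates writes $1_{E_b}$ as a function of $R_A$ times a function of $R_{A'}$. So if we vary only the cells $\sigma$ and $\tau$, the table of values of $1_{E_b}$ has rank at most one.

Let $b^*$ be $b$ with $s$ replaced by $\bot'$. The terms $b$ and $b^*$ agree on their common cells other than $\sigma$, and $\tau$ is not a cell of $b^*$. Assign the cells other than $\sigma,\tau$ according to $b$ and $b^*$, and assign $\bot$ to all cells belonging to neither.

- If $\sigma$ takes the value $\bot'$, then $b^*$ occurs, so $E_b$ occurs whatever the value of $\tau$.
- If $\sigma$ takes the value $s$ and $\tau$ takes its label, then $E_b$ occurs.
- If $\sigma$ takes the value $s$ and $\tau$ takes $\bot$, then $E_b$ fails by $(*)$.

This gives a $2\times2$ table with three ones and one zero. It has rank two, a contradiction.

(c) Proportional polynomials give proportional indicators of nonempty events, so $E_b=E_{b'}$. Extend the term $b$ to a configuration $r$ by assigning $\bot$ to all other cells. Then $b'$ holds in $r$. By $(*)$, no node of $b'$ returns $\bot$, so each is evaluated at a cell of $b$.

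Suppose inductively that $b$ and $b'$ have the same nodes and labels for the variables before $V$. When $b'$ is evaluated in $r$, each earlier symbol then takes itself as its value. Hence each node of $V$ in $b'$ is evaluated at its own cell, and so is a node of $b$. If it is labelled in $b'$ by a value named in the query, it has the same label in $b$.

By symmetry, the two blocks have the same nodes of $V$ and the same labels of this kind. The remaining labels are symbols named after their nodes, so they agree as well. ∎

**Proof of Theorem 14** Conditions 2 and 3 are equivalent by the construction of the algorithm, and they imply condition 1 by Theorem 13.

Suppose the algorithm fails. By (5), the query is given on $O$ by

$$\frac{\prod_{b\in\mathcal B}N_b}{\prod_{b\in\mathcal B'}N_b},$$

where $\mathcal B,\mathcal B'$ are the sets remaining after line 3. By Lemma 21(b) and (c), the numerator and denominator are coprime.

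Some remaining block has a piece $t$ that has a conflict or lies on an inaccessible set. Terms of the form $t_{C,\mathbf v}$ have no conflicts, so in either case $q_t$ is hidden. By Lemma 21(a), $q_t$ occurs in the numerator or the denominator.

If the fraction could be written as $F/F'$ with neither polynomial involving $q_t$, coprimality would force the numerator to divide $F$ and the denominator to divide $F'$. This is impossible. The query therefore depends on a hidden indeterminate, and Lemma 20 supplies the two required models. ∎
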